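# CONVEX GRADIENT FLOWS THAT AVOID THE POINTS OF TWICE DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato proved that a proper l.s.c. convex function on a separable Hilbert space has a generalized second derivative on a dense subset of the graph of its subdifferential. We construct such a function whose gradient flow misses all points of twice differentiability, at every positive time and from every initial point. Among convex perturbations of the Dirichlet integral on a bounded open set with second derivative bounded by $b(-\Delta)$, where $b>0$ is concave and $b(\lambda)=O(\lambda^\beta)$ for some $\beta<1$, such examples exist if and only if $\int_1^\infty b(\lambda)^{-2}d\lambda<\infty$.

## 1. Introduction

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A lower semicontinuous (l.s.c.) convex function $\phi:H\to(-\infty,+\infty]$ with dense domain generates a contraction semigroup $S(t)$ on $H$, whose orbits solve
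$$\dot u+\partial\phi(u)\ni0 .$$
Both the resolvent $J_\lambda=(I+\lambda\partial\phi)^{-1}$ and, for $t>0$, the map $S(t)$ send $H$ into the domain $D(\partial\phi)$.

Extending work of Rockafellar [12], Kato [7] showed that $\phi$ has a generalized second derivative on a dense subset of the graph of $\partial\phi$. His proof gives this derivative at $J_\lambda x$ whenever $J_\lambda$ is Gâteaux differentiable at $x$, and hence for almost every $x$. To linearize the flow, one needs the derivative at $S(t)x$ instead.

We show that the theorem cannot be improved in this way: the second derivative may fail to exist at $S(t)x$ for *every* $x$ and *every* $t>0$. The example is a lower-order convex perturbation of a quadratic form with discrete spectrum. Measuring the order by a concave weight of growth $O(\lambda^\beta)$, $\beta<1$, we determine exactly when arbitrarily small perturbations of this kind exist. Related work is discussed in Remark 5.2.

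## 2. Preliminaries

A sequence of functions $f_n:H\to(-\infty,+\infty]$ *epi-converges* to $f$ if

(a) $\liminf f_n(h_n)\ge f(h)$ whenever $h_n\to h$;

(b) for every $h$ there are $h_n\to h$ with $f_n(h_n)\to f(h)$.

The convergence is *in the sense of Mosco* if (a) also holds for weakly convergent sequences. Epi-limits are unique. Convergence as $\tau\downarrow0$ means convergence along every sequence $\tau_n\downarrow0$.

For $y\in\partial\phi(x)$ and $\tau>0$, put
$$\Delta_{x,y,\tau}(h)=\tau^{-2}\big(\phi(x+\tau h)-\phi(x)-\tau\langle y,h\rangle\big).$$
We call $\phi$ *twice epi-differentiable* at $(x,y)$ if these functions epi-converge to some function as $\tau\downarrow0$. Kato's theorem concerns a stronger property. We call $\phi$ *twice differentiable in Kato's sense* at $(x,y)$ if they converge in the sense of Mosco to a proper l.s.c. convex function $q$ such that $Q=\partial q$ is a (possibly multi-valued) linear self-adjoint operator.

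A set is *Gauss null* if it lies in a Borel set that is null for every nondegenerate Gaussian measure on $H$. The complement of such a set is dense. We use two known results.

**(A)** A Lipschitz map from $H$ into a Hilbert space is Gâteaux differentiable, with bounded linear derivative, outside a Gauss null set [1, 10].

**(B)** The orbit $u(t)=S(t)x$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. It lies in $D(\partial\phi)$ for all $t>0$, and $-\dot u\in\partial\phi(u)$ almost everywhere [4, Chapter III].

Let $A$ be a positive definite self-adjoint operator in $H$ with compact inverse. Let $0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues and $(e_j)$ a corresponding orthonormal basis, and write $x_j=\langle x,e_j\rangle$. A *weight* is a concave function $b:(0,\infty)\to(0,\infty)$ such that $b(\lambda)=O(\lambda^\beta)$ as $\lambda\to\infty$, for some $\beta\in(0,1)$. By concavity,
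$$b(\lambda)\ \text{is nondecreasing},\qquad b(\lambda)/\lambda\ \text{is nonincreasing}.\tag{2.1}$$
We put
$$B=b(A),\qquad V=D(A^{1/2}),\qquad W=D(B^{1/2}),\qquad \|h\|=|B^{1/2}h| .$$
Then $V\subset W\subset H$, and the first embedding is compact.

## 3. Main result

For $L>0$, let $\mathcal K(L)$ be the class of functions
$$\phi(x)=\begin{cases}\frac12|A^{1/2}x|^2+\psi(x)&\text{if }x\in V,\\ +\infty&\text{otherwise},\end{cases}$$
where $\psi:W\to\mathbb R$ is convex and Fréchet differentiable, and $d\psi:W\to W^*$ is $L$-Lipschitz. Formally, $0\le d^2\psi\le L\,b(A)$.

The sublevel sets of such a $\phi$ are weakly compact in $V$, so $\phi$ is l.s.c. on $H$ and has a minimizer. We have $y\in\partial\phi(x)$ if and only if $x\in V$ and
$$\langle y,h\rangle=\langle A^{1/2}x,A^{1/2}h\rangle+d\psi(x)h\qquad(h\in V).\tag{3.1}$$
Thus $\partial\phi$ is single-valued, and we omit $y$ from the terminology. Let $E(\phi)\subset D(\partial\phi)$ be the set of all points at which $\phi$ is twice differentiable in Kato's sense. It is dense in $H$ by [7].

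**Theorem.** *Let $A$ be as in §2, let $b$ be a weight, and let $L>0$. Put*
$$\mathcal I=\int_1^\infty\frac{d\lambda}{b(\lambda)^2},\qquad \gamma=\limsup_{j\to\infty}\frac{\lambda_{j+1}-\lambda_j}{b(\lambda_j)} .$$

*(i) If $\mathcal I<\infty$ and $\gamma=0$, there is $\phi\in\mathcal K(L)$ which is not twice epi-differentiable at $S(t)x$ for any $x\in H$ and any $t>0$. In particular,*
$$E(\phi)\cap\bigcup_{t>0}S(t)H=\emptyset .\tag{3.2}$$
*Moreover, $\psi$ can be taken to be a convex $C^1$ function on all of $H$ such that, for every $\alpha\in(0,1)$,*
$$|\nabla\psi(x)-\nabla\psi(x')|\le C_\alpha|x-x'|^\alpha\qquad(|x-x'|\le1).\tag{3.3}$$

*(ii) If $\mathcal I=\infty$ or $\gamma>4L$, then for every $\phi\in\mathcal K(L)$ and every $t>0$ the set $\{x\in H: S(t)x\notin E(\phi)\}$ is Gauss null.*

Consequently, functions satisfying (3.2) exist in $\mathcal K(L)$ for every $L>0$ if and only if $\mathcal I<\infty$ and $\gamma=0$. For one fixed $L$, the theorem does not decide the case $\mathcal I<\infty$, $0<\gamma\le4L$. That case does not occur for the Laplacian.

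**Corollary.** *Let $A=-\Delta$ with Dirichlet conditions on a nonempty bounded open set $\Omega\subset\mathbb R^d$, let $b$ be a weight, and let $L>0$. Then some $\phi\in\mathcal K(L)$ satisfies (3.2) if and only if $\mathcal I<\infty$.*

*Proof.* Apply $A-\lambda$ to a fixed test function multiplied by a plane wave of frequency $\sqrt\lambda$. This shows that $\lambda$ is within $O(\sqrt\lambda)$ of the spectrum, so $\lambda_{j+1}-\lambda_j=O(\sqrt{\lambda_j})$. If $\mathcal I<\infty$, then $\lambda/b(\lambda)^2\le2\int_{\lambda/2}^\lambda b^{-2}\to0$, and hence $\gamma=0$. ∎

**Remark.** In the Corollary, the weight $b(\lambda)=\lambda^\sigma$, $0\le\sigma<1$, admits an example exactly when $\sigma>1/2$. A weight equal to $\lambda^{1/2}(\log\lambda)^a$ for large $\lambda$ admits one exactly when $a>1/2$. Part (ii) with $b\equiv1$ shows that (3.3) cannot be improved to $\alpha=1$.

## 4. Proof of Theorem (i)

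We first reduce epi-convergence to pointwise convergence.

**Lemma 4.1.** *Let $\phi\in\mathcal K(L)$ and $x\in D(\partial\phi)$. For $h\in W$ put*
$$\Delta^\psi_\tau(h)=\tau^{-2}\big(\psi(x+\tau h)-\psi(x)-\tau\,d\psi(x)h\big).$$

*(i) If $\phi$ is twice epi-differentiable at $x$, then $\lim_{\tau\downarrow0}\Delta^\psi_\tau(h)$ exists for every $h\in V$.*

*(ii) If $\Delta^\psi_\tau$ converges pointwise on $W$ to a quadratic form, then $x\in E(\phi)$.*

*Proof.* By (3.1), $\Delta_{x,y,\tau}$ equals $\frac12|A^{1/2}\cdot|^2+\Delta^\psi_\tau$ on $V$ and $+\infty$ elsewhere. Also
$$0\le\Delta^\psi_\tau(h)\le\tfrac L2\|h\|^2,\qquad|\Delta^\psi_\tau(h)-\Delta^\psi_\tau(h')|\le L(\|h\|+\|h'\|)\|h-h'\| .$$
So every sequence $\tau_n\downarrow0$ has a subsequence along which $\Delta^\psi_{\tau_n}$ converges pointwise on $W$, say to $f$.

Along such a subsequence, $\Delta_{x,y,\tau_n}$ converges in the sense of Mosco to $q=\frac12|A^{1/2}\cdot|^2+f$, extended by $+\infty$ off $V$. Indeed, constant sequences give (b). If $h_n\to h$ weakly in $H$ and $\Delta_{x,y,\tau_n}(h_n)$ is bounded, then $h_n\to h$ weakly in $V$ and strongly in $W$, which gives (a).

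In case (i), uniqueness of the epi-limit forces all the functions $f$ to agree on $V$. In case (ii), $q$ is a closed nonnegative quadratic form with domain $V$, and $\partial q$ is the associated self-adjoint operator. ∎

Assume now that $\mathcal I<\infty$ and $\gamma=0$. Replacing $b$ by $Lb/2$, we may take $L=2$.

The example uses the coordinate $p=x_1$ and infinitely many disjoint blocks of other coordinates. Each block consists of a "clock" $s$ and a chain $z_1,z_2,\dots$. In any time interval, the decay of $p$ drives some clock through $0$. As this happens, the orbit is caught on an invariant hypersurface whose normal comes in from infinity along the chain and ends in the direction of $z_1$. Then $z_1=0$, where $\psi$ has no second derivative.

**Choice of coordinates.** Put $b_*=b(\lambda_1)$ and let $0<\varepsilon<1$. In this section, constants $C$ do not depend on $\varepsilon$, $k$ or $n$. We omit the index $k\ge1$ from quantities belonging to the $k$th block. Let $\nu-b_*$ be the eigenvalue belonging to $s$, and $\mu_n$ the one belonging to $z_n$. Put
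$$\delta=2^{-k}\varepsilon,\qquad b_n=b(\mu_n),\qquad\omega_n=\mu_n^{1-\beta},\qquad R_n=\exp(-\sqrt{\omega_n}).$$
We claim that the blocks can be chosen so that
$$\mu_n\le\mu_{n+1}\le2\mu_n,\qquad\mu_{n+1}-\mu_n\le3\varepsilon b_n,\tag{4.1}$$
$$\nu\ge\frac1\delta,\qquad\mu_1\ge\frac\nu\delta,\qquad2^kb_n\le\mu_n,\qquad R_n\le\mu_n^{-3},\qquad\sum_{n\ge1}\frac1{b_n}\le\frac\delta\nu .\tag{4.2}$$

To see this, set $a_1=\lambda_1+1$, $a_{i+1}=a_i+\varepsilon b(a_i)$ and $U_i=[a_i,a_{i+1})$. Then $a_i\to\infty$ and $a_{i+1}/a_i\to1$, so $b(a_{i+1})/b(a_i)\to1$ by (2.1). Since $\int_{U_i}b^{-2}\ge\varepsilon b(a_i)/b(a_{i+1})^2$, we get $\sum_i1/b(a_i)<\infty$. Since $\gamma=0$, the spectral gaps meeting $U_i$ have length $o(|U_i|)$. Hence the number of eigenvalues in $U_i$ tends to infinity.

We choose the blocks successively, each using at most one eigenvalue from each $U_i$. At the $k$th step, every $U_i$ with $i$ large still contains an unused eigenvalue. Take the eigenvalue of $s$ from one such interval, so far out that $\nu\ge1/\delta$. Then take an unused $\mu_n\in U_{N+n}$ for each $n\ge1$. All the remaining conditions hold if $N$ is large enough.

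**Definition of $\psi$.** Fix an even $\kappa\in C^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Fix $\vartheta\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,\frac13]$ and to $\pi/2$ on $[\frac23,\infty)$. Put
$$m(p)=\frac{p^2}{1+p^2},\qquad g(\tau)=\kappa(\tau)\,\tau^2\sin\log|\tau|,\qquad g(0)=0 .$$
The function $g$ is even, $g'$ is Lipschitz, and $g(\tau)/\tau^2$ has no limit as $\tau\downarrow0$. Let $(r_k)$ be a dense sequence in $(0,1)$.

In the $k$th block put $\ell_n=2^{-k}\sum_{i\ge n}1/b_i$ and $I_n=[\ell_{n+1},\ell_n]$. These intervals cover $(0,\ell_1]$, and
$$\ell_1\le2^{-k}\delta/\nu<1.\tag{4.3}$$
For $s\in I_n$ define
$$\theta=\vartheta\big(2^kb_n(s-\ell_{n+1})\big),\qquad\rho=z_n\sin\theta+z_{n+1}\cos\theta,\qquad\eta=z_n\cos\theta-z_{n+1}\sin\theta .$$
For $s\ge\ell_1$ put $\rho=z_1$. Near $s=\ell_n$ we have $\rho=z_n$ on both sides, so $\rho$ is smooth on $\{s>0\}$. The hypersurface mentioned above is $\{\rho=0\}$.

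Write $\theta'=d\theta/ds$, $\tilde\mu_n=\mu_n+b_n$ and $Z_n=(z_n,z_{n+1})$. For $s\in I_n$ set
$$\sigma=\delta\big(r_k-m(p)\big)-\nu s,\qquad d=(\tilde\mu_n-\tilde\mu_{n+1})\sin\theta\cos\theta,$$
$$f=\frac{(\theta'\sigma-d)\,\eta}{1+\theta'^2\eta^2},\qquad\chi_n=\rho\,f\,\kappa(|Z_n|/R_n).$$
Both $\theta'$ and $d$ vanish outside the middle third of $I_n$. So $\chi_n$, extended by zero to $s\notin I_n$, is a smooth function of $(p,s,Z_n)$. We also put
$$\chi_0=\varepsilon b_1R_1^2\,\vartheta\big(2^kb_1(s-\ell_1)\big)\,g(z_1/R_1),$$
with the conventions $Z_0=z_1$, $\mu_0=\mu_1$, $b_0=b_1$, $R_0=R_1$. The functions $\chi_n$, $n\ge0$, of one block have pairwise disjoint supports in the variable $s$.

Next we define convex functions $\psi_j$ of one variable, with $\psi_j(0)=\psi_j'(0)=0$. If $x_j$ is the coordinate $z_n$ of some block, let $\psi_j''=b_n$ on $[-2R_{n-1},2R_{n-1}]$ and $\psi_j''=b_*$ elsewhere. For all other $j$ let $\psi_j''\equiv b_*$. Thus $b_*\le\psi_j''\le b(\lambda_j)$. Restoring the index $k$, we define
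$$\chi(x)=\varepsilon g(p)+\sum_{k\ge1}\Big[\delta_k\big(m(p)-r_k\big)s_k\kappa(s_k)+\sum_{n\ge0}\chi_{k,n}\Big],\qquad\psi(x)=\sum_j\psi_j(x_j)+\chi(x).$$

**Lemma 4.2.** *If $\varepsilon$ is small, then $\psi$ is a convex $C^1$ function on $H$ satisfying (3.3), and $d\psi:W\to W^*$ is $2$-Lipschitz. Moreover,*
$$|\partial_p\chi|\le C\varepsilon|p|,\qquad\Big|\sum_n\partial_s\chi_n\Big|\le\frac{C\delta}{\mu_1},\qquad|\partial_{z_n}\psi|\le Cb_n\max_{|i-n|\le1}|z_i| .\tag{4.4}$$

*Proof.* Let $s\in I_n$. By (4.2) and (4.3),
$$|\sigma|\le2\delta,\qquad|\partial_s\sigma|\le\delta\mu_n,\qquad|\partial_p\sigma|+|\partial_p^2\sigma|\le C\delta,\qquad|\theta^{(j+1)}|\le C2^kb_n\mu_n^j\quad(0\le j\le2).$$
By (2.1), (4.1) and $b_n\le\mu_n$, we have $0\le\tilde\mu_{n+1}-\tilde\mu_n\le6\varepsilon b_n$. Since $2^k\delta=\varepsilon$, it follows that
$$|\partial_p^i\partial_s^j(\theta'\sigma-d)|\le C\varepsilon b_n\mu_n^j\qquad(i+j\le2).\tag{4.5}$$
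We can write
$$\chi_n=(\theta'\sigma-d)\,R_n^2\,P(\theta,R_n\theta',Z_n/R_n),$$
where $P$ is a fixed smooth function with compact support in its last variable, and $|R_n\theta'|\le C$. Therefore
$$|\partial_p^i\partial_s^j\partial_{Z_n}^l\chi_n|\le C\varepsilon b_n\mu_n^jR_n^{2-l}\qquad(i+j+l\le2).\tag{4.6}$$
This also holds for $n=0$, with second derivatives taken almost everywhere. For $l=2$ the bound is $C\varepsilon b_n$. For $l\le1$ it is at most $C\delta/\mu_n$, by (4.2).

*Convergence and (3.3).* Consider the series for $\psi(x)-\frac12b_*|x|^2$, all of whose terms vanish at $0$. The term $\chi_{k,n}$ has a gradient bounded by $Cb_nR_n$, with Lipschitz constant at most $Cb_n$. So the $\alpha$-Hölder norm of this gradient is at most $Cb_nR_n^{1-\alpha}\le C_\alpha/b_n$. The same applies to $\psi_j(z_n)-\frac12b_*z_n^2$, with $R_{n-1}$ in place of $R_n$. These bounds are summable over $k$ and $n$ by (4.2). The gradients of the remaining nonzero terms have Hölder norm at most $C\varepsilon$ or $C\delta_k$. Hence $\psi\in C^1(H)$, and (3.3) holds.

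*Convexity.* Let $\chi^*$ be a finite partial sum of $\chi$. It is a $C^{1,1}$ function of finitely many coordinates. A given point lies in the support of at most one $\chi_n$ from each block. Apart from the derivatives $\partial_{Z_n}^2\chi_n$, the $k$th block therefore contributes at most $C\delta_k|h|^2$ to the absolute value of the Hessian form.

On the support of $\chi_n$ we have $|Z_n|\le2R_n$, so $\psi_j''(x_j)\ge b_n$ for the coordinates $x_j$ in $Z_n$. Consequently, almost everywhere,
$$|d^2\chi^*(x)(h,h)|\le C\varepsilon\sum_j\psi_j''(x_j)h_j^2 .$$
If $C\varepsilon\le1$, the Hessian form of $\sum_j\psi_j+\chi^*$ lies between $0$ and $2\|h\|^2$. This function is thus convex, and its derivative on $W$ is $2$-Lipschitz. Both properties pass to the limit.

*The bounds (4.4).* The first holds because every term is even in $p$ and $|\partial_p^2\chi^*|\le C\varepsilon$. The second follows from (4.6). The third follows from (4.6), since $\partial_{Z_n}\chi_n=0$ at $Z_n=0$. ∎

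Fix $\varepsilon$ so small that Lemma 4.2 applies and $|\partial_p\chi|\le b_*|p|$. Let $\phi\in\mathcal K(2)$ be the function defined by $\psi$. By (B) and (3.1), the coordinates of an orbit are $C^1$ and satisfy
$$\dot u_j=-\lambda_ju_j-\partial_j\psi(u).$$

**Lemma 4.3.** *Let $u(t)=S(t)x$ and $T>0$, and suppose that $p(T)\ne0$. Then there are arbitrarily large $k$ for which the $k$th block satisfies*
$$s(T/2)<0,\qquad s(T)>2\ell_1,\qquad|Z_n(t)|<R_n\quad(n\ge1,\ T/2\le t\le T).$$

*Proof.* We have $-(\lambda_1+2b_*)p^2\le p\dot p\le-\lambda_1p^2$. So $p$ never vanishes, and $M(t)=m(p(t))\in(0,1)$ is strictly decreasing.

Since $u([0,T])$ is compact, $|s_k|<1$ on $[0,T]$ for large $k$. By (4.4), the function $y_k=\nu s_k/\delta$ then satisfies
$$\dot y_k=\nu\big(-y_k+r_k-M+O(1/\mu_1)\big),\qquad|y_k(0)|\le\nu^2|x| .$$
As $k\to\infty$, both $\nu$ and $\mu_1$ tend to infinity. Variation of constants gives
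$$y_k(t)=r_k-M(t)+o(1)\qquad\text{for each fixed }t\in(0,T].$$
Infinitely many $r_k$ lie in the middle third of the interval $(M(T),M(T/2))$. For all large $k$ among these, $y_k(T/2)<0$ and $y_k(T)>2^{1-k}$. By (4.3), this gives the first two assertions.

The third assertion holds for all large $k$. By (4.1),
$$0\le\omega_{n+1}-\omega_n\le3b_n\mu_n^{-\beta}\le C.$$
For $N>0$ put $w_n=\min(\omega_n,N)$ and
$$K=\sup\{e^{w_nt}|z_n(t)|:\ n\ge1,\ 0\le t\le T\}<\infty .$$
Variation of constants and (4.4) give
$$K\le|x|+Ce^{CT}\sup_n\frac{b_n}{\mu_n-\omega_n}\,K .$$
For large $k$, independently of $N$, the coefficient of $K$ on the right is at most $1/2$. Letting $N\to\infty$, we obtain $|z_n(t)|\le2|x|e^{-\omega_nt}$. Hence, once $k$ is large enough,
$$|Z_n(t)|\le4|x|e^{-\omega_nT/2}<R_n\qquad(n\ge1,\ T/2\le t\le T).\qquad∎$$

**Lemma 4.4.** *For all large $k$ the following holds. Along an orbit, $\rho\dot\rho\le0$ at every time at which $s>0$ and $|Z_n|<R_n$ for all $n\ge1$.*

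*Proof.* If $s\ge\ell_1$, then $\rho=z_1$ and $|\dot z_1+\mu_1z_1|\le Cb_1|z_1|$. This gives the claim, since $b_1/\mu_1\le2^{-k}$.

Let $s\in I_n$. Near the point in question $\chi_n=\rho f$, and the functions $\psi_j$ belonging to $z_n$ and $z_{n+1}$ are $\frac12b_nz_n^2$ and $\frac12b_{n+1}z_{n+1}^2$. Let $f_s$ be the derivative of $f$ in $s$ at fixed $(p,Z_n)$. Since $\partial_s\rho=\theta'\eta$,
$$\dot s=\sigma-\theta'\eta f-\rho f_s .$$
Moving $Z_n$ in the direction $(\sin\theta,\cos\theta)$ increases $\rho$ at unit rate and leaves $\eta$ and $f$ unchanged. Therefore
$$\dot z_n\sin\theta+\dot z_{n+1}\cos\theta=-\bar\mu\rho-d\,\eta-f,\qquad\bar\mu=\tilde\mu_n\sin^2\theta+\tilde\mu_{n+1}\cos^2\theta .$$
Adding $\theta'\eta\dot s$, we find
$$\dot\rho=(\theta'\sigma-d)\eta-(1+\theta'^2\eta^2)f-(\bar\mu+\theta'\eta f_s)\rho .$$
The first two terms cancel by the definition of $f$, so
$$\dot\rho=-(\bar\mu+\theta'\eta f_s)\,\rho .$$
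By (4.5) and the scaling used for (4.6), $|f_s|\le Cb_n\mu_nR_n\le C$. Also $|\theta'\eta|\le C\mu_nR_n\le C$. Since $\bar\mu\ge\mu_1$, the bracket is positive for large $k$. ∎

*Proof of Theorem (i).* Let $x\in H$, $T>0$ and $u(t)=S(t)x$. By Lemmas 4.1 and 4.2, it suffices to find a basis vector $e$ such that $\Delta^\psi_\tau(e)$, formed at $u(T)$, has no limit.

Suppose first that $p(T)=0$. The function $\tau\mapsto\psi(u(T)+\tau e_1)-\varepsilon g(\tau)$ is $C^2$, because the $k$th block contributes a smooth function whose derivatives up to order two are bounded by $C\delta_k$. So $e=e_1$ will do.

Suppose now that $p(T)\ne0$. Take a block to which Lemmas 4.3 and 4.4 both apply, and let $t_0$ be the last zero of $s$ in $(T/2,T)$. On $(t_0,T]$ the function $\rho^2$ is nonincreasing. As $t\downarrow t_0$, the index $n$ with $s(t)\in I_n$ tends to infinity, so $|\rho|\le|Z_n|<R_n\to0$. Hence $\rho\equiv0$ on $(t_0,T]$.

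Since $s(T)>2\ell_1$, this gives $z_1(T)=0$, and the factor $\vartheta$ in $\chi_0$ equals $\pi/2$. If $e$ is the basis vector belonging to $z_1$, then for small $|\tau|$
$$\psi(u(T)+\tau e)-\psi(u(T))=b_1\tau^2\Big(\frac12+\frac{\pi\varepsilon}2\sin\log\frac{|\tau|}{R_1}\Big).$$
Thus $\Delta^\psi_\tau(e)$ has no limit. ∎

## 5. Proof of Theorem (ii)

We show that the derivative of the flow has dense range almost everywhere, and then apply the following lemma.

**Lemma 5.1.** *Let $\Gamma,F:H\to H$ be Lipschitz. Suppose that $\Gamma$ and $F\circ\Gamma$ are Gâteaux differentiable at $x$ and that $\nabla\Gamma(x)$ has dense range. Then $F$ is Gâteaux differentiable at $\Gamma(x)$.*

*Proof.* For $w=\nabla\Gamma(x)h$, the Lipschitz property gives
$$\tau^{-1}\big[F(\Gamma(x)+\tau w)-F(\Gamma(x))\big]\to\nabla(F\circ\Gamma)(x)h .$$
These quotients are uniformly Lipschitz in $w$ and converge to a linear map on a dense subspace. They therefore converge everywhere to a bounded linear map. ∎

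Fix $T>0$. Let $G(t)$, $0<t<T$, be a strongly measurable family of linear operators on $H$ of norm at most $L$. A *solution* of
$$\dot z+Az+G(t)Bz=0,\qquad z(0)=\xi,\tag{5.1}$$
is a function $z\in C([0,T];H)$ with $Bz\in L^1(0,T;H)$ that satisfies the variation of constants formula.

**Lemma 5.2.** *For each $\xi\in H$, problem (5.1) has a unique solution. The function $Bz$ is continuous on $(0,T]$, and $|Bz(t)|\le Ct^{-\beta}|\xi|$ with $C$ independent of $G$ and $\xi$. Moreover, $z\in H^1(t_0,T;H)\cap L^2(t_0,T;D(A))$ for every $t_0\in(0,T)$.*

*Proof.* In terms of $v=Bz$, the problem reads
$$v(t)=Be^{-tA}\xi-\int_0^tBe^{-(t-r)A}G(r)v(r)\,dr .$$
The operator $Be^{-tA}$ has norm at most $Ct^{-\beta}$. For large $N$, the integral operator therefore has norm at most $1/2$ on $L^1((0,T),e^{-Nt}dt;H)$. The same is true on the space of continuous functions on $(0,T]$ normed by $\sup t^\beta e^{-Nt}|v(t)|$. This gives uniqueness, existence and the estimate.

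Since $GBz$ is bounded away from $t=0$, the last assertion is the usual $L^2$ regularity for $\dot z+Az=f$; see [4, Théorème 3.6]. ∎

**Lemma 5.3.** *Suppose that $\mathcal I=\infty$ or $\gamma>4L$. Then, for the solutions of (5.1):*

*(i) $z(T)=0$ implies $\xi=0$;*

*(ii) the map $\xi\mapsto Bz(T)$ has dense range.*

*Proof.* (i) Suppose that $\xi\ne0$ and that $z$ has a first zero $t_1\le T$. On $[t_1/2,t_1)$ put
$$\Lambda=\frac{|A^{1/2}z|^2}{|z|^2},\qquad\Theta=\frac{|(A-\Lambda)z|}{|z|},\qquad\Lambda^*=\max(\Lambda,\Lambda_0),$$
where $\Lambda_0$ satisfies $Lb(\Lambda_0)\le\Lambda_0/2$. By (2.1), $b(\lambda)\le b(\Lambda^*)(1+|\lambda-\Lambda|/\Lambda^*)$ for every $\lambda>0$. Hence
$$L|Bz|/|z|\le Lb(\Lambda^*)+\Theta/2 .\tag{5.2}$$
The function $\Lambda$ is locally absolutely continuous, and almost everywhere
$$\dot\Lambda=\frac{2\langle(A-\Lambda)z,\dot z\rangle}{|z|^2}\le-2\Theta^2+2\Theta\frac{L|Bz|}{|z|}\le\Theta\big(2Lb(\Lambda^*)-\Theta\big).\tag{5.3}$$

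We claim that $\Lambda$ is bounded. If $\mathcal I=\infty$, this follows by integrating $\dot\Lambda\le L^2b(\Lambda^*)^2$.

If $\gamma>4L$, choose $c$ with $2L<c<\gamma/2$. For infinitely many $j$, the number $\lambda_j'=\lambda_j+cb(\lambda_j)$ is at distance $cb(\lambda_j)$ from the spectrum of $A$. For large $j$ this distance exceeds $2Lb(\lambda_j')$, and $\lambda_j'>\Lambda_0$. Now $\Theta$ is at least the distance from $\Lambda$ to the spectrum. So (5.3) gives $\dot\Lambda\le0$ whenever $\Lambda$ is near such a $\lambda_j'$, and $\Lambda$ cannot cross these levels upwards. This proves the claim.

Now (5.3) gives $\dot\Lambda\le C-\Theta^2/2$, so $\Theta\in L^2(t_1/2,t_1)$. By (5.2),
$$\frac d{dt}\log|z|\ge-\Lambda-Lb(\Lambda^*)-\Theta/2 .$$
The right side is integrable up to $t_1$, which contradicts $z(t_1)=0$.

(ii) Let $\zeta_0$ be orthogonal to the range. Let $\zeta$ solve (5.1) with $G(T-t)^*$ in place of $G(t)$ and with $\zeta(0)=\zeta_0$. By Lemma 5.2, the function
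$$t\mapsto\langle Bz(t),\zeta(T-t)\rangle=\langle z(t),B\zeta(T-t)\rangle$$
is locally absolutely continuous on $(0,T)$. Its derivative is
$$-\langle Az+GBz,B\zeta\rangle+\langle Bz,A\zeta+G^*B\zeta\rangle=0 ,$$
where $\zeta$ is evaluated at $T-t$. Comparing the limits at $0$ and $T$ gives $\langle\xi,B\zeta(T)\rangle=\langle Bz(T),\zeta_0\rangle=0$ for every $\xi$. So $\zeta(T)=0$, and $\zeta_0=0$ by (i). ∎

*Proof of Theorem (ii).* Let $\phi\in\mathcal K(L)$ and $T>0$. The gradient $F$ of $\psi\circ B^{-1/2}$ is an $L$-Lipschitz map of $H$. Put
$$z_x(t)=B^{-1/2}S(t)x,\qquad v_x(t)=Bz_x(t)\quad(t>0).$$
By (3.1) and the monotonicity of $d\psi$,
$$\int_0^T\big|A^{1/2}(S(t)x-S(t)x')\big|^2dt\le\tfrac12|x-x'|^2 .$$
Taking $x'$ to be a minimizer of $\phi$ shows that $v_x\in L^2(0,T;H)$. The same inequality shows that $x\mapsto v_x$ is Lipschitz into this space. Testing (3.1) with the vectors $e_j$ gives
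$$z_x(t)=e^{-tA}B^{-1/2}x-\int_0^te^{-(t-r)A}F(v_x(r))\,dr .\tag{5.4}$$

The difference $z_x-z_{x'}$ solves an equation (5.1). Indeed, let $G(t)$ send $v_x(t)-v_{x'}(t)$ to $F(v_x(t))-F(v_{x'}(t))$ and vanish on the orthogonal complement of that vector. By Lemma 5.2, $\Gamma(x)=v_x(T)$ is Lipschitz in $x$. Thus
$$x\mapsto\big(v_x,\ F\circ v_x,\ \Gamma(x),\ F(\Gamma(x))\big)$$
is a Lipschitz map from $H$ into $L^2(0,T;H)^2\times H^2$. By (A), it is Gâteaux differentiable outside a Gauss null set. Fix a point $x$ of differentiability. We show that $S(T)x\in E(\phi)$.

Let $w_h$ and $f_h$ be the derivatives of the first two components in the direction $h$. Passing to almost everywhere convergent subsequences of difference quotients gives $|f_h(t)|\le L|w_h(t)|$ almost everywhere. Hence, outside a single null set of times,
$$\Big|\sum_jc_jf_{e_j}(t)\Big|\le L\Big|\sum_jc_jw_{e_j}(t)\Big|$$
for all finitely supported rational sequences $(c_j)$, and so also for real ones.

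Define $G(t)$ by $G(t)w_{e_j}(t)=f_{e_j}(t)$, extending it by linearity and continuity, and by zero on the orthogonal complement of the vectors $w_{e_j}(t)$. Its norm is at most $L$. The Gram–Schmidt process, applied to these vectors, shows that $G$ is strongly measurable. By continuity in $h$, we have $f_h=Gw_h$ for every $h\in H$.

By (5.4), the difference quotients of $z_x$ in the direction $h$ converge in $C([0,T];H)$ to
$$z(t)=e^{-tA}B^{-1/2}h-\int_0^te^{-(t-r)A}f_h(r)\,dr .$$
Since $B$ is closed, $Bz=w_h$ almost everywhere and $Bz(T)=\nabla\Gamma(x)h$. So $z$ solves (5.1) with $\xi=B^{-1/2}h$. These initial values are dense in $H$. By Lemmas 5.2 and 5.3, $\nabla\Gamma(x)$ has dense range.

Lemma 5.1 now shows that $F$ is Gâteaux differentiable at $v=B^{1/2}S(T)x$. For $h\in W$ and $w=B^{1/2}h$, the quotients of $\psi$ at $S(T)x$ satisfy
$$\Delta^\psi_\tau(h)=\int_0^1\frac{\langle F(v+\tau rw)-F(v),w\rangle}\tau\,dr\ \longrightarrow\ \tfrac12\langle\nabla F(v)w,w\rangle ,$$
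by dominated convergence. Lemma 4.1(ii) gives $S(T)x\in E(\phi)$. ∎

**Remark 5.1.** The failure in part (i) does not appear in the implicit Euler scheme. For every $\phi\in\mathcal K(L)$ and $\lambda>0$, and for all $x$ outside a Gauss null set, $J_\lambda^nx\in E(\phi)$ for every $n\ge1$.

Indeed, the proof in [7, §4] shows that if $J_\lambda$ is Gâteaux differentiable at $v$, then $J_\lambda v\in E(\phi)$ and $\nabla J_\lambda(v)=(I+\lambda Q)^{-1}$. This operator has dense range, because $q$ is finite on $V$. Take $x$ at which all the maps $J_\lambda^n$ are Gâteaux differentiable. Induction with Lemma 5.1 shows that $\nabla(J_\lambda^n)(x)$ has dense range and that $J_\lambda$ is Gâteaux differentiable at $J_\lambda^nx$.

So in our example, for fixed $t>0$ and almost every $x$, all the points $J_{t/n}^nx$ belong to $E(\phi)$, while their limit $S(t)x$ never does.

**Remark 5.2.** (1) Borwein and Noll [3] proved dense second-order Gâteaux differentiability for $C^{1,1}$ convex functions on separable spaces. Wang [13] has recently obtained it for all continuous convex functions on a separable Hilbert space. Borwein and Noll also showed that the points of second-order Gâteaux differentiability can be null for a finite measure prescribed in advance. In our problem the set to be avoided cannot be prescribed, since it is generated by $\phi$ itself. We know of no earlier example with property (3.2).

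(2) The idea of passing through infinitely many modes in finite time comes from the linear counterexamples to unique continuation of Pliś [11] and Miller [9]. The rotation in §4 is an adjoint version of it. Eden, Kalantarov and Zelik [6] used auxiliary variables to turn a linear time-periodic exchange of modes into an autonomous equation with two orbits approaching each other superexponentially. Their equation is not a gradient flow. In a gradient flow the modes act back on the clock. The denominator of $f$ cancels this feedback exactly, and the separate clocks allow infinitely many blocks to operate at once. This is what captures every orbit in arbitrarily short time.

(3) For $b(\lambda)=\lambda^{1/2}$, Lemma 5.3(i) is the classical backward uniqueness theorem; see Lions and Malgrange [8] and Bardos and Tartar [2]. We have used the Dirichlet quotient method of [2]. The condition $\gamma>4L$ is a form of the spectral gap condition from the theory of inertial manifolds (cf. [6]). An Osgood condition for backward uniqueness, concerning the regularity of the coefficients in time, was found by Del Santo and Prizzi [5].
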